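# A Rotation That Reduces Multi-Factor Thresholding to the One-Factor Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factors are commonly interpreted by rotating their loadings and keeping the largest entries. We prove that a suitable orthogonal rotation makes this as accurate for $K$ factors as it is for one. For every loading matrix of full column rank, every positive definite idiosyncratic covariance and every $m$, there is a rotation after which the canonical correlations between the latent and the thresholded factors dominate, one by one, the correlations in $K$ separate one-factor models. Each thresholded factor keeps its $m$ largest loadings. Units tied at the threshold may share a place, and at most $m+K-1$ units are used per factor. The loadings need not be sparse, separated or tail independent. With exactly $m$ units and spherical noise, the guaranteed signal-to-noise ratios fall by at most a fraction $53K/m$. Varimax, in contrast, can lose an entire factor. If the thresholded directions need not be orthogonal, the sparse factors can have both exactly orthogonal weights and exactly zero correlations. These are existence theorems, proved by a topological argument. A convex procedure, which uses $m+2K$ units per factor and is not a thresholding rule, attains the resulting worst-direction guarantee for spherical noise up to a factor of order $\log K$.

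**Keywords:** Factor Rotation, Thresholding, Proximate Factors, Canonical Correlation, Sparse Principal Components

**JEL classification:** C38, C55, G12

## 1 Introduction

Large panels in economics and finance are usually summarized by a few principal components (Bai and Ng, 2002; Bai, 2003). Each component weights every unit in the panel and therefore has no evident meaning. The traditional remedy is to rotate the loadings, for example by varimax (Kaiser, 1958), and to describe each factor by the units that load on it most.

Pelger and Xiong (2018, 2019) made this practice testable. They form a *proximate factor* from the $m$ largest loadings of each factor and ask how highly the proximate factors correlate with the latent ones. With one factor, the correlation is high whenever the sum of the $m$ largest squared loadings is large relative to the noise, even if no loading is zero.

With several factors the thresholded portfolios interfere. Each can be accurate while together they miss a direction of the factor space. The multi-factor bounds of Pelger and Xiong therefore rest on further conditions, such as independent tails or the existence of a rotation that separates the large loadings. They also involve an interference term that is not controlled in general. Pelger and Xiong report that the method works in applications without these conditions. This leaves open whether rotating and thresholding can be justified for arbitrary loadings, and what the interference costs.

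We show that the interference can be removed completely. Every factor model with full-rank loadings and nonsingular noise has an orthogonal rotation for which the $K$ proximate factors are jointly at least as accurate as they would be in $K$ separate one-factor models. The statement covers every canonical correlation and holds for finite $N$. It has the same noise constant as the one-factor bound. The price is at most $K-1$ additional units per factor, all tied at the threshold.

The result has four complements. First, the choice of rotation matters: in a simple example both the principal axes and varimax lose a factor at every sparsity level up to 10% of the panel. Second, the ties can be resolved so that exactly $m$ units are selected, at a relative cost of order $K/m$ for spherical noise. Third, thresholding suitable directions can preserve both orthogonality properties of principal components. Fourth, the bound carries over to uniformly consistent loading estimates and gives extreme value bounds that allow tail dependence.

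There are two main difficulties. The interference consists of $K(K-1)/2$ nonlinear terms, and a rotation has exactly that many parameters. We solve these equations with the topological theorem of Rattray (1954), in the form given by Blagojević and Karasev (2012), and with a two-function variant proved by their parity argument. Thresholding is also discontinuous, so these theorems do not apply directly. We construct a continuous approximation that uses only $K-1$ extra units. To remove those units we use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett (2019).

Cadima and Jolliffe (1995) showed that thresholding loadings can mislead. Hu, Pan, Wang and Wu (2016) and Chen and Rohe (2024) combine thresholding with rotation. The explicit bound of Hu et al. on explained variance has the factor $\cos^2\varphi-\sqrt{K-1}\sin 2\varphi$, where $\varphi$ is the angle between a loading vector and its truncation. It is informative only when truncation removes little. Rohe and Zeng (2023) and Cui, Chen, Ouyang and Xu (2026) recover a true rotation under distributional or sparsity assumptions. We do not assume that a true rotation exists.

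A second literature selects one set of $n$ units for all factors (Batson, Spielman and Srivastava, 2012; Avron and Boutsidis, 2013; Magdon-Ismail and Boutsidis, 2015). For standardized loadings, its spectral bounds guarantee a signal of order $(\sqrt n-\sqrt K)^2$. Our factors may use different units. With $n\ge K$ units per factor we guarantee a signal of at least $n-K+1$, and the guarantee grows with the tails of the loadings. We know of no earlier guarantee of this kind for rotation and thresholding.

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

## 2 Model Setup

### 2.1 Estimator

We observe $N$ units that follow a $K$-factor model
$$X_t=\Lambda F_t+e_t,\qquad \Sigma=\operatorname{Var}(X_t)=\Lambda\Lambda^\top+\Sigma_e .$$
The rows of $\Lambda$ are $\lambda_i^\top$, and $\Sigma_\Lambda=\Lambda^\top\Lambda/N$ has eigenvalues $d_1\ge\dots\ge d_K$. Fix an integer $1\le m\le N$ and put $n=m+K-1$.

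For $y\in\mathbb R^N$, let $\|y\|_{(m)}$ be the Euclidean norm of its $m$ largest entries in absolute value. Then
$$\|y\|_{(m)}^2=\max_{\pi\in\Delta_m}\sum_i\pi_iy_i^2,\qquad \Delta_m=\Big\{\pi\in[0,1]^N:\sum_i\pi_i=m\Big\}.$$
We call a maximizer $\pi$ a *mask* for $y$, and the entrywise product $w=\pi\odot y$ a *thresholding* of $y$. A mask equals one above the $m$-th largest absolute value and zero below it. Only units tied at that value can receive a fraction. The thresholding is *hard* if $\pi\in\{0,1\}^N$. In the absence of ties this is the rule of Pelger and Xiong.

The estimator has three steps.

1. **Rotation.** For a positive definite matrix $Q$, choose $P=[\theta_1,\dots,\theta_K]$ with $P^\top QP=I$. The case $Q=I$ is an orthogonal rotation of the factors. The case $Q=\Sigma_\Lambda$ is an orthogonal rotation of the normalized leading eigenvectors of $\Lambda\Lambda^\top$.
2. **Sparse weights.** Let $w_j$ be a thresholding of $\Lambda\theta_j$, and set $W=[w_1,\dots,w_K]$.
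3. **Proximate factors.** Set $\tilde F_t=W^\top X_t$.

Accuracy depends only on the column space of $W$. It is determined by the signal-to-noise matrix
$$J(W)=\Lambda^\top W(W^\top\Sigma_eW)^{+}W^\top\Lambda .$$
By the Woodbury identity, the linear projection of $F_t$ on $\tilde F_t$ has covariance $J(I+J)^{-1}$. Its eigenvalues $\rho_1\ge\dots\ge\rho_K$ are the squared canonical correlations. Their sum $\rho$ is the generalized correlation.

Our benchmark is the one-factor model with loadings $\Lambda\theta_j$ and the same noise. In that model the weights $w_j$ have squared correlation $\kappa_j/(1+\kappa_j)$ with the factor, where
$$\kappa_j=\frac{(w_j^\top\Lambda\theta_j)^2}{w_j^\top\Sigma_ew_j}.$$

### 2.2 Assumptions

The following assumption is maintained throughout.

**Assumption 1.** *$\operatorname{Var}(F_t)=I_K$, the factors and errors are uncorrelated, $\Lambda$ has rank $K$, and $\Sigma_e$ is positive definite.*

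We measure the signal by
$$s_m(\theta)=\|\Lambda\theta\|_{(m)}^2,\qquad \gamma_m=\min_{\theta\ne0}\frac{s_m(\theta)}{\theta^\top\Sigma_\Lambda\theta}.$$
The $m$ largest squares average at least as much as all the squares, so $\gamma_m\ge m$.

We measure the noise by $\sigma_q^2$, the largest eigenvalue of any principal submatrix of $\Sigma_e$ of size at most $q$. In the notation of Pelger and Xiong, $\sigma_m^2\le(1+h(m))\sigma_e^2$. For spherical noise, $\Sigma_e=\sigma^2I$, all $\sigma_q^2$ equal $\sigma^2$.

The masks for $y$ form a face of $\Delta_m$, so every thresholding is a convex combination of hard ones. Hence any thresholding $w$ of $\Lambda\theta$ satisfies
$$w^\top\Lambda\theta=s_m(\theta),\qquad \|w\|^2\le s_m(\theta),\qquad w^\top\Sigma_ew\le\sigma_m^2s_m(\theta). \tag{1}$$

Let $\Pi_W$ be the orthogonal projection on the column space of $W$. Replacing $W$ by an orthonormal basis of that space shows that
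$$J(W)\succeq\Lambda^\top\Pi_W\Lambda/\sigma_q^2\quad\text{if $W$ has at most $q$ nonzero rows.} \tag{2}$$

## 3 Theoretical Results

### 3.1 Standard Rotations

The usual rotations can fail however strong the factors are.

**Proposition 1.** *Let $K=2$ and let $N$ be a multiple of 20. There are models with spherical noise and arbitrarily large $d_1>d_2$ in which thresholding the two leading normalized eigenvectors of $\Sigma$ gives $\rho_2=0$ for every $m\le N/10$. The same holds if these eigenvectors are first rotated by varimax, with or without row normalization.*

### 3.2 Multi-Factor Case

Our main result is that another rotation always succeeds.

**Theorem 1.** *For every positive definite $Q$ there are a matrix $P$ with $P^\top QP=I$ and thresholdings $w_j$ of $\Lambda\theta_j$, each with at most $m+K-1$ nonzero entries, such that*
$$P^\top J(W)P\ \succeq\ \operatorname{diag}(\kappa_1,\dots,\kappa_K),\qquad \kappa_j\ge\frac{s_m(\theta_j)}{\sigma_m^2}. \tag{3}$$
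*In particular, for $Q=I$ and with the columns ordered so that $\kappa_1\ge\dots\ge\kappa_K$,*
$$\rho_k\ \ge\ \frac{\kappa_k}{1+\kappa_k},\qquad k=1,\dots,K .$$

For the intuition, take $K=2$ and $\Sigma_e=I$, and write $Y=\Lambda P$. For every rotation, $P^\top JP\succeq Y^\top W+W^\top Y-W^\top W$. For hard thresholdings, the diagonal of the right side consists of the two one-factor signals. A quarter turn replaces $(\theta_1,\theta_2)$ by $(\theta_2,-\theta_1)$ and reverses the sign of the off-diagonal entry. If ties are crossed continuously, that entry vanishes at some intermediate angle. The theorem makes all off-diagonal entries vanish at once, for any $K$.

The next bound does not refer to the rotation.

**Corollary 1.** *If $Q$ is positive definite and $\theta^\top Q\theta\le s_m(\theta)$ for all $\theta$, the weights of Theorem 1 satisfy $J(W)\succeq Q/\sigma_m^2$. The choice $Q=\gamma_m\Sigma_\Lambda$ gives*
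$$\rho_k\ \ge\ \frac{\gamma_md_k}{\gamma_md_k+\sigma_m^2}\ \ge\ \frac{md_k}{md_k+\sigma_m^2},\qquad k=1,\dots,K. \tag{4}$$

The noise enters (4) only through groups of $m$ units. Correlation between the errors of different portfolios costs nothing, because the rotation, which depends on $\Sigma_e$, takes it into account. Applying Theorem 1 with $I$ in place of $\Sigma_e$ gives a rotation that depends on the loadings alone. By (2), it satisfies (4) with $\sigma_{Kn}^2$ in place of $\sigma_m^2$.

The corollary also has a geometric form. Suppose that every vector of a $K$-dimensional subspace lies within an angle $\varphi<\pi/2$ of a vector with at most $m$ nonzero entries. Then there is a $K$-dimensional subspace, spanned by vectors with at most $m+K-1$ nonzero entries, whose principal angles with the first are all at most $\varphi$. To see this, take $\Sigma_e=I$ and $Q=\cos^2\!\varphi\,\Lambda^\top\Lambda$.

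### 3.3 Hard Thresholding

When $m$ is large relative to $K$, the ties can be broken at little cost.

**Theorem 2.** *For every positive definite $Q$ there are a matrix $P$ with $P^\top QP=I$ and hard thresholdings $w_j$ of $\Lambda\theta_j$ such that*
$$P^\top\Lambda^\top\Pi_W\Lambda P\ \succeq\ \Big(1-\frac{53K}{m}\Big)\operatorname{diag}\big(s_m(\theta_1),\dots,s_m(\theta_K)\big).$$
*For $m>53K$, Corollary 1 therefore holds for hard thresholdings with $\sigma_m^2$ replaced by $\sigma_{Km}^2/(1-53K/m)$.*

The way ties are broken is part of the construction. We have not optimized the constant.

### 3.4 Orthogonal Weights and Uncorrelated Factors

Principal components have orthogonal weights and are uncorrelated. Rotation generally gives up at least one of these properties (Jolliffe, 1995). Thresholding suitable directions keeps both.

**Theorem 3.** *Choose any two of the following properties:*

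*(i) the directions $\theta_1,\dots,\theta_K$ are orthogonal;*

*(ii) the weights $w_1,\dots,w_K$ are orthogonal;*

*(iii) the proximate factors are uncorrelated.*

*There are unit vectors $\theta_j$ and thresholdings $w_j$ of $\Lambda\theta_j$, each with at most $m+K-1$ nonzero entries, that have both chosen properties. Under (iii),*
$$\rho\ \ge\ \sum_{j=1}^K\frac{s_m(\theta_j)}{s_m(\theta_j)+\sigma_m^2}.$$
*Under (ii) and (iii), also $\rho_K\ge1-\sigma_{Kn}^2/\min_js_m(\theta_j)$.*

When (i) is not imposed, we do not claim that the $\theta_j$ are linearly independent. The weights are.

Principal components of one common set of $n$ units also have properties (ii) and (iii), but they can be much less accurate. In the example of Proposition 2(a) below, their weakest signal is at most $n/K$, whereas $s_m(\theta)$ is close to $m$ in every direction.

### 3.5 Sharpness

**Proposition 2.**

*(a) Let $\Sigma_e=I$. For all $K$, $m$ and $\varepsilon>0$ there are $N$ and $\Lambda$ such that $s_m(\theta)\ge(1-\varepsilon)m$ for all unit $\theta$, while every $W$ with at most $q$ nonzero entries per column has $\lambda_{\min}(J(W))\le q$.*

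*(b) Corollary 1 is false if hard thresholdings are required and no loss is allowed.*

*(c) For Lebesgue-almost every $\Sigma$, any $K$ linearly independent and uncorrelated portfolios have at least $(K+1)/2$ nonzero weights each on average.*

By (a), no weights of the same sparsity improve Corollary 1 uniformly by a factor larger than $1+(K-1)/m$. By (c), the additive term in Theorem 3 must be of order $K$.

### 3.6 Estimated Loadings and Extreme Value Bounds

We now compute the weights from estimated loadings. Correlations remain population quantities evaluated at the estimated weights, so they describe accuracy on an independent observation.

**Theorem 4.** *Suppose that $\hat\Lambda^\top\hat\Lambda/N=I$ and that $\max_i\|\hat\lambda_i-H\lambda_i\|\le\delta<1/(K+3)$ for some $K\times K$ matrix $H$. Let $\hat W$ be given by Theorem 1 applied to $\hat\Lambda$, with identity matrices in place of $Q$ and $\Sigma_e$. Then*
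$$J(\hat W)\ \succeq\ \big(1-(K+3)\delta\big)^2\,\frac{\gamma_m}{\sigma_{Kn}^2}\,\Sigma_\Lambda .$$

Under their Assumptions 1–4, Pelger and Xiong (2019, Theorem 1) show that the PCA loadings satisfy the uniform bound with $\delta=O_p(N^{-1/2}+N^{1/4}T^{-1/2})$, where $T$ is the number of periods.

**Corollary 2.** *Fix $K$ and $m$, and let $N\to\infty$. Suppose that the $\lambda_i$ are i.i.d. with a finite, positive definite second moment matrix $\bar\Sigma$, that $\|\Sigma_e\|\le\bar\sigma^2$, and that $\delta=o_p(1)$ in Theorem 4. Put $c_0=\bar\sigma^2\operatorname{tr}(\bar\Sigma^{-1})$, and let $\rho$ be the generalized correlation of $\hat W$.*

*(a) If $\theta^\top\lambda_1$ is unbounded for every $\theta\neq0$, then $\rho\to K$ in probability. If it is bounded for some $\theta\ne0$ and $\lambda_{\min}(\Sigma_e)$ is bounded away from zero, no weights on a bounded number of units have this property.*

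*(b) Suppose that $\lambda_1$ is multivariate regularly varying, so that the points $\lambda_i/a_N$ converge to a Poisson process $\{\xi_l\}$ (Resnick, 1987). Let $\Gamma$ be the minimum, over $\theta^\top\bar\Sigma\theta=1$, of the sum of the $m$ largest values $(\theta^\top\xi_l)^2$. Then for every $x>0$,*
$$\liminf_{N\to\infty} \mathbb P\big(\rho>K-x/a_N^2\big)\ \ge\ \mathbb P(\Gamma>c_0/x).$$

*(c) If $\lambda_1$ is centered Gaussian, then $K-\rho\le(c_0+o_p(1))/(2m\log N)$.*

Under the conditions of part (a), including the lower bound on the noise, rotation and thresholding is thus consistent whenever any linear estimator based on boundedly many units is. Part (b) places no restriction on the tail dependence between the coordinates of $\lambda_1$.

### 3.7 Computation

Inequality (3) can be checked directly for any candidate rotation. We do not give an algorithm that finds the rotation in time polynomial in $K$. If the weights need not be thresholded loadings, convex optimization comes within a logarithmic factor of Corollary 1 for spherical noise.

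**Theorem 5.** *Let a matrix $Q$ as in Corollary 1 be given. A randomized procedure solves at most $3K$ second-order cone programs in expectation and $K$ linear programs, each with $O(N)$ variables. It returns $W$ with at most $m+2K$ nonzero entries per column and*
$$\Lambda^\top\Pi_W\Lambda\ \succeq\ \frac{Q}{16\,(1+\log_{4/3}K)} .$$

## 4 Conclusion

Interpreting factors through their largest loadings requires no special structure in the loadings, but it does require a suitable rotation. With that rotation and at most $K-1$ additional tied units per factor, the one-factor guarantee holds for all $K$ factors simultaneously. The rotation is found by cancelling the interference between the thresholded portfolios, which varimax need not do. Whether it can be computed in time polynomial in both $N$ and $K$ remains open.

## Appendix

### A.1 Three Lemmas

Write $\mathbb S$ for the unit sphere of $\mathbb R^K$.

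**Lemma 1.** *For every $\varepsilon>0$ there is a continuous even map $\pi:\mathbb S\to\Delta_m$ such that each $\pi(\theta)$ has at most $m+K-1$ nonzero entries and $\sum_i\pi_i(\theta)(\lambda_i^\top\theta)^2\ge s_m(\theta)-\varepsilon$.*

*Proof.* Choose vectors $\lambda_i'$ so close to $\lambda_i$ that $q_i(\theta)=(\lambda_i'^\top\theta)^2$ is within $\varepsilon/(4m)$ of $(\lambda_i^\top\theta)^2$ on $\mathbb S$. We also require that, for all distinct $i_0,\dots,i_K$ and all signs, the $K$ vectors $\lambda'_{i_l}\pm\lambda'_{i_0}$, $l=1,\dots,K$, are linearly independent. This excludes only the zeros of finitely many nonzero polynomials.

No $K+1$ of the numbers $q_i(\theta)$ can then be equal, since $\theta$ would be orthogonal to $K$ independent vectors. Write $q_{(1)}\ge q_{(2)}\ge\cdots$ for their ordered values. If $m+K\le N$, compactness gives
$$g=\min_{\theta\in\mathbb S}\big(q_{(m)}(\theta)-q_{(m+K)}(\theta)\big)>0 .$$
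If $m+K>N$, the support bound is automatic and we put $g=1$.

Let $\eta=\min(g,\varepsilon/m)$, and let $\pi(\theta)$ maximize $\pi^\top q(\theta)-\eta\|\pi\|^2/2$ over $\Delta_m$. This is the Euclidean projection of $q(\theta)/\eta$ on $\Delta_m$, so it is continuous and even. The penalty is at most $\varepsilon/2$, and passing between $\lambda_i$ and $\lambda_i'$ costs $\varepsilon/4$ in each direction. This proves the inequality.

Suppose that $\pi_i>0$ for an index with $q_i\le q_{(m+K)}$. Since the entries of $\pi$ sum to $m$, some index $l$ among the $m$ largest has $\pi_l<1$. Moving mass from $i$ to $l$ increases the objective at the rate $q_l-q_i-\eta(\pi_l-\pi_i)>g-\eta\ge0$, a contradiction. Hence the support lies in $\{i:q_i>q_{(m+K)}\}$, which has at most $m+K-1$ elements. ∎

For $b_1(\theta,\theta')=\theta^\top\theta'$, the next lemma is Rattray's theorem as stated in Blagojević and Karasev (2012, Theorem 1). That case suffices for Theorems 1 and 2. We adapt their argument to obtain the version needed for Theorem 3.

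**Lemma 2.** *Let $b_1,b_2:\mathbb S\times\mathbb S\to\mathbb R$ be continuous, symmetric and odd in each argument, with $b_1(\theta,\theta)>0$ for all $\theta$. Then there are $\theta_1,\dots,\theta_K\in\mathbb S$ with $b_1(\theta_j,\theta_k)=b_2(\theta_j,\theta_k)=0$ for all $j\ne k$.*

*Proof.* Assume $K\ge2$. Let $\Omega\subset\mathbb S^K$ be the open set on which $\theta_j\ne\pm\theta_k$ for all $j\ne k$. The group $G$ of signed permutations acts freely on $\Omega$, so $\Omega/G$ is a manifold of dimension $K(K-1)$.

A pair of functions as in the lemma assigns to each point of $\Omega$ the off-diagonal parts of two symmetric $K\times K$ matrices. This assignment is equivariant when $G$ acts on matrices by conjugation. It therefore defines a section of a vector bundle of rank $K(K-1)$ over $\Omega/G$. The bundle does not depend on the pair.

Consider first $b^0=(\theta^\top\theta',\ \theta^\top D\theta')$ with $D=\operatorname{diag}(1,\dots,K)$. Its zeros are the orthonormal eigenbases of $D$, which form a single orbit. At the standard basis, a tangent vector is a matrix $A$ with zero diagonal. The derivative of the two $(j,k)$ entries is
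$$(A_{jk}+A_{kj},\ \ jA_{jk}+kA_{kj}).$$
This linear map is invertible. Hence the section of $b^0$ has exactly one zero, and that zero is transverse.

Now join $b^0$ to $b=(b_1,b_2)$ by a path $b^t$ of convex combinations that is constant near $t=0$. The first function of $b^t$ is positive on the diagonal, so no zero has $\theta_j=\pm\theta_k$. The zeros form a closed subset of $[0,1]\times\mathbb S^K$. Their image $Z$ in $[0,1]\times\Omega/G$ is therefore compact.

Suppose that $b$ has no zero. Take a relatively compact open neighborhood $U$ of $Z$ whose closure avoids $t=1$. The section is bounded away from zero on $\bar U\setminus U$. By smooth approximation and transversality (Hirsch, 1976), there is a smooth section that is transverse to zero, is unchanged near $t=0$, and has no zero on $\bar U\setminus U$. Its zeros in $U$ form a compact one-dimensional manifold with exactly one boundary point. No such manifold exists. ∎

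**Lemma 3.** *Let $\mathcal Z=\{(\theta,w)\in\mathbb S\times\mathbb R^N:w^\top\Lambda\theta>0\}$. Let $b_1,b_2:\mathcal Z\times\mathcal Z\to\mathbb R$ be continuous, symmetric and odd in each argument, with $b_1(z,z)>0$ for all $z$. Then there are $z_j=(\theta_j,w_j)$, $j=1,\dots,K$, with $b_1(z_j,z_k)=b_2(z_j,z_k)=0$ for $j\ne k$, where each $w_j$ is a thresholding of $\Lambda\theta_j$ with at most $m+K-1$ nonzero entries.*

*Proof.* Since $\Lambda$ has rank $K$, we have $\min_{\mathbb S}s_m>0$. For $\varepsilon$ below this minimum, Lemma 1 gives a continuous odd map $\theta\mapsto(\theta,\pi(\theta)\odot\Lambda\theta)$ into $\mathcal Z$. Compose $b_1$ and $b_2$ with this map and apply Lemma 2.

Let $\varepsilon\to0$ along a subsequence on which the $K$ directions and the $K$ vectors $\pi(\theta_j)$ converge. Each limit $\pi_j$ attains $s_m(\theta_j)$ and is therefore a mask. It has at most $m+K-1$ nonzero entries, because this condition is closed. The limit points lie in $\mathcal Z$, and the equations persist by continuity. ∎

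### A.2 Proofs of Theorem 1 and Corollary 1

Replacing $\Lambda$ by $\Lambda Q^{-1/2}$ reduces Theorem 1 to the case $Q=I$.

Put $Y=\Lambda P$. For any $N\times K$ matrix $V$ whose columns lie in the column space of $W$,
$$P^\top J(W)P\ \succeq\ Y^\top V+V^\top Y-V^\top\Sigma_eV. \tag{5}$$
Indeed, let $\Pi$ be the projection on the column space of $\Sigma_e^{1/2}W$. The left side equals $Y^\top\Sigma_e^{-1/2}\Pi\Sigma_e^{-1/2}Y$. The difference between the two sides is $R^\top R$, where $R=\Pi\Sigma_e^{-1/2}Y-\Sigma_e^{1/2}V$.

For $z=(\theta,w)\in\mathcal Z$ define
$$v(z)=\frac{w^\top\Lambda\theta}{w^\top\Sigma_ew}\,w .$$
This map is continuous and odd. Apply Lemma 3 with $b_1(z,z')=\theta^\top\theta'$ and
$$b_2(z,z')=\theta^\top\Lambda^\top v(z')+v(z)^\top\Lambda\theta'-v(z)^\top\Sigma_ev(z').$$
The resulting $P$ is orthogonal. With $V=[v(z_1),\dots,v(z_K)]$, the right side of (5) has entries $b_2(z_j,z_k)$. It is therefore diagonal, with diagonal entries $2\kappa_j-\kappa_j=\kappa_j$. The bound on $\kappa_j$ follows from (1). The bound on $\rho_k$ follows because ordered eigenvalues are monotone in the positive semidefinite order.

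In Corollary 1 we have $s_m(\theta_j)\ge\theta_j^\top Q\theta_j=1$. Thus $P^\top JP\succeq I/\sigma_m^2=P^\top QP/\sigma_m^2$. Since $P$ is invertible, $J\succeq Q/\sigma_m^2$. Comparing eigenvalues gives (4). ∎

### A.3 Proof of Theorem 2

We use the following result of Bansal et al. (2019; Theorem 1.3 of the arXiv version). Given vectors $v_i$ of norm at most one and numbers $x_i^0\in[-1,1]$, there are random signs $x_i$ such that, for all $a$,
$$\mathbb E\exp\Big(a^\top\sum_i(x_i-x_i^0)v_i\Big)\le\exp(20\|a\|^2). \tag{6}$$

*Step 1: a fractional solution.* As before, assume $Q=I$. Apply Lemma 3 with $b_1=\theta^\top\theta'$ and $b_2=\theta^\top\Lambda^\top w'+w^\top\Lambda\theta'-w^\top w'$. We obtain an orthogonal $P$ and masks $\pi_j$ for which
$$B=Y^\top W+W^\top Y-W^\top W$$
is diagonal. We keep $P$ fixed and round the masks. By (5) with $\Sigma_e=I$ and $V=W$, the inequality $Y^\top\Pi_WY\succeq B$ holds for any masks.

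Put $S=\operatorname{diag}(s_m(\theta_j))$, $u_{ij}=Y_{ij}\sqrt{m/s_m(\theta_j)}$ and $\tilde B=mS^{-1/2}BS^{-1/2}$. Then
$$\tilde B_{jk}=\sum_iu_{ij}u_{ik}\big[1-(1-\pi_{ij})(1-\pi_{ik})\big].$$
If $\pi_{ij}<1$, then $|Y_{ij}|$ is at most the $m$-th largest absolute value in its column, so $|u_{ij}|\le1$. For hard masks, $\tilde B_{jj}=m$. It therefore suffices to find hard masks for which the off-diagonal part of $\tilde B$ has operator norm at most $53K$.

*Step 2: rounding one column.* We treat $j=1,\dots,K$ in turn. Let $T_j=\{i:0<\pi_{ij}<1\}$. For $i\in T_j$ define $\zeta_i\in\mathbb R^K$ by
$$\zeta_{ij}=\sqrt K,\qquad \zeta_{ik}=u_{ij}u_{ik}(1-\pi_{ik})\quad(k\ne j),$$
using the current masks of the other columns. Then $|\zeta_{ik}|\le1$ for $k\neq j$, and $\|\zeta_i\|^2\le2K$.

Apply (6) with $v_i=\zeta_i/\sqrt{2K}$ and $x_i^0=2\pi_{ij}-1$, and set $\pi_{ij}'=(1+x_i)/2$. Conditionally on the earlier steps, the vector $\chi_j=\sum_{i\in T_j}(\pi'_{ij}-\pi_{ij})\zeta_i$ satisfies
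$$\mathbb E\exp(a^\top\chi_j)\le\exp(10K\|a\|^2). \tag{7}$$
For $k\ne j$, its $k$-th coordinate is the change in $\tilde B_{jk}$. Its $j$-th coordinate is $\sqrt K\nu_j$, where the integer $\nu_j$ is the change in the sum of the mask. Expanding (7) to second order gives $\mathbb E\nu_j^2\le20$.

Now flip $|\nu_j|$ of the entries in $T_j$ to restore the sum $m$. This is possible because $\sum_{i\in T_j}\pi_{ij}$ is an integer between $0$ and $|T_j|$. Only tied units have changed, so the result is a hard mask. The flips change the off-diagonal part of column $j$ of $\tilde B$ by a vector $\psi_j$ with $\|\psi_j\|^2\le K\nu_j^2$.

*Step 3: the accumulated error.* Let $\Xi$ have columns $\chi_j$, with its diagonal set to zero, and let $\Psi$ have columns $\psi_j$. The final off-diagonal part of $\tilde B$ is $\Xi+\Xi^\top+\Psi+\Psi^\top$. Since $\mathbb E\|\Psi\|_F^2\le20K^2$, we have $\mathbb E\|\Psi+\Psi^\top\|\le9K$.

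For a unit vector $x$, applying (7) successively to the columns gives $\mathbb E\exp(t\,x^\top\Xi x)\le\exp(10Kt^2)$. Let $\mathcal N$ be a $1/4$-net of $\mathbb S$ with at most $9^K$ points. The net bound for symmetric matrices and the maximal inequality for subgaussian variables give
$$\mathbb E\|\Xi+\Xi^\top\|\le4\,\mathbb E\max_{x\in\mathcal N}|x^\top\Xi x|\le4\sqrt{40K\log(2\cdot9^K)}\le44K .$$
Some outcome therefore has total error at most $53K$. The last statement of the theorem follows from (2). ∎

### A.4 Proof of Theorem 3

The functions $\theta^\top\theta'$, $w^\top w'$ and $w^\top\Sigma w'$ are all positive on the diagonal of $\mathcal Z\times\mathcal Z$. Lemma 3 applies to any two of them, which proves existence.

Under (iii), $W^\top\Sigma W$ is diagonal and invertible, so
$$\rho=\operatorname{tr}\big((W^\top\Sigma W)^{-1}W^\top\Lambda\Lambda^\top W\big)=\sum_j\frac{\|\Lambda^\top w_j\|^2}{\|\Lambda^\top w_j\|^2+w_j^\top\Sigma_ew_j}.$$
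By (1), $\|\Lambda^\top w_j\|\ge s_m(\theta_j)$ and $w_j^\top\Sigma_ew_j\le\sigma_m^2s_m(\theta_j)$. This gives the first bound.

Under (ii) and (iii), rescale the columns so that $W^\top W=I$. By (1), the $j$-th diagonal entry of $W^\top\Sigma W$ is then at least $s_m(\theta_j)$. Moreover $W^\top\Sigma_eW\preceq\sigma_{Kn}^2I$. The second bound follows because $1-\rho_K$ is the largest eigenvalue of $(W^\top\Sigma W)^{-1}W^\top\Sigma_eW$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proposition 1.* Put $b=\sqrt{1.05}$, and let $\Lambda_0$ have the following rows.

| Share of units | 35% | 35% | 10% | 20% |
|---|---|---|---|---|
| Row | $(1,0)$ | $(0,1)$ | $(b,b)$ | $(b,-b)/\sqrt2$ |

Then $\Lambda_0^\top\Lambda_0=0.56N\,I$. Take $\Lambda=\Lambda_0\operatorname{diag}(c_1,c_2)$ with any $c_1>c_2>0$. The two leading normalized eigenvectors of $\Sigma$ are the columns of $\Lambda_0$, up to signs and a common scale.

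Identify each row with a complex number $z$, and write $\langle\cdot\rangle$ for the average over rows. The varimax criterion is the sum over columns of the variance of the squared entries. After rotation by an angle $\phi$, it equals a constant plus
$$\tfrac14\operatorname{Re}\big(e^{-4i\phi}(\langle z^4\rangle-\langle z^2\rangle^2)\big).$$
Here $\langle z^4\rangle-\langle z^2\rangle^2=0.7-0.6b^4=0.0385$. After row normalization it equals $0.4+0.01$. Both values are positive, so varimax keeps the axes, up to signs and order.

In both columns the largest $N/10$ entries belong to the third group. For $m\le N/10$, both weight vectors are supported on that group. Its loadings are identical, so $W^\top\Lambda$ has rank one and $\rho_2=0$. ∎

*Proposition 2.* (a) Let the rows of $\Lambda$ be $m$ copies of a sufficiently fine net of $\mathbb S$. Then $s_m\ge(1-\varepsilon)m$ on $\mathbb S$. The matrix $W$ involves at most $Kq$ units, each with a loading vector of norm one. Hence $\operatorname{tr}(\Lambda^\top\Pi_W\Lambda)\le Kq$.

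(b) Take $K=2$, $m=1$ and $\Sigma_e=I$. Let the rows of $\Lambda$ be the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Then $Q=\tfrac34I$ is admissible. Any weights on two units have $\lambda_{\min}(J)\le1/2$.

(c) Fix column supports of total size $t$. The rank-$K$ matrices with unit columns on these supports form a manifold of dimension $t-K$, or the empty set. For each of them, diagonality of $W^\top\Sigma W$ imposes $K(K-1)/2$ independent linear conditions on $\Sigma$. If $t<K(K+1)/2$, the admissible pairs $(W,\Sigma)$ form a manifold of dimension below $N(N+1)/2$. Its projection to the symmetric matrices is a null set. There are finitely many choices of supports. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

*Theorem 4.* Put $L=\Lambda H^\top$, and let $\theta$ be a unit vector. Every entry of $(\hat\Lambda-L)\theta$ has absolute value at most $\delta$. Hence
$$1-\delta\le\|L\theta\|/\sqrt N\le1+\delta ,$$
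and $H$ is invertible. Since $\|\cdot\|_{(m)}$ is a norm and $\gamma_m\ge m$,
$$\|\hat\Lambda\theta\|_{(m)}\ge\sqrt{\gamma_m}(1-\delta)-\sqrt m\,\delta\ge\sqrt{\gamma_m}(1-2\delta).$$
This holds for all unit $\theta$, so Theorem 1 gives the same lower bound for $\|\Pi_{\hat W}\hat\Lambda\theta\|$.

The matrix $\hat W$ has at most $Kn\le K^2m$ nonzero rows. Thus $\|\Pi_{\hat W}(\hat\Lambda-L)\theta\|\le K\sqrt{\gamma_m}\,\delta$, and
$$\|\Pi_{\hat W}L\theta\|\ge\sqrt{\gamma_m}\big(1-(K+2)\delta\big)\ge\sqrt{\gamma_m}\big(1-(K+3)\delta\big)\frac{\|L\theta\|}{\sqrt N}.$$
Now use the invertibility of $H$ and (2). ∎

*Corollary 2.* We have $K-\rho=\operatorname{tr}(I+J)^{-1}$ and $\Sigma_\Lambda\to\bar\Sigma$. Theorem 4 therefore gives
$$K-\rho\le(c_0+o_p(1))/\gamma_m. \tag{8}$$

(a) Fix $M>0$. For each $\theta\in\mathbb S$ there are a neighborhood of $\theta$ and a ball of positive probability such that $|\theta'^\top\lambda|>M$ for all $\theta'$ in the neighborhood and all $\lambda$ in the ball. Finitely many of these neighborhoods cover $\mathbb S$. Almost surely, each of the corresponding balls eventually contains some $\lambda_i$. Hence $\gamma_m\to\infty$.

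For the converse, let $|\theta^\top\lambda_1|\le M$ almost surely for a unit vector $\theta$. Any weights on $q$ units then satisfy $\theta^\top J\theta\le qM^2/\lambda_{\min}(\Sigma_e)$. So $\rho_K$ stays away from one.

(b) Deleting the points with $\|\lambda_i\|\le\eta a_N$ changes $s_m(\theta)/a_N^2$ by at most $m\eta^2$, uniformly on $\mathbb S$. The same bound holds for the limit process. The finitely many remaining points converge in distribution, and the minimum defining $\gamma_m$ is continuous in these points and in $\Sigma_\Lambda$. Letting $\eta\to0$ shows that $\gamma_m/a_N^2$ converges in distribution to $\Gamma$. Combine (8) with the portmanteau theorem.

(c) The number $\gamma_m$ is invariant under invertible linear transformations of the loadings, so we may take them to be standard normal. Then $\max_i\|\lambda_i\|^2/(2\log N)\to1$ in probability, and $s_m(\theta)/(2m\log N)\to1$ in probability for each $\theta\in\mathbb S$. The function $\sqrt{s_m}$ has Lipschitz constant at most $\sqrt m\max_i\|\lambda_i\|$. A finite net therefore makes the convergence uniform, and (8) gives the claim. ∎

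### A.7 Proof of Theorem 5

We use an inequality of Gordon (1988). Let $\mathcal T$ be a nonempty closed subset of the unit sphere of $\mathbb R^p$. For a standard Gaussian $k\times p$ matrix $G$ and a standard Gaussian vector $g\in\mathbb R^p$,
$$\mathbb E\min_{a\in\mathcal T}\|Ga\|\ \ge\ \frac{k}{\sqrt{k+1}}-\mathbb E\max_{a\in\mathcal T}g^\top a. \tag{9}$$

Assume $Q=I$, and let
$$\mathcal C=\Big\{\pi\odot x:\ \pi\in\Delta_m,\ \sum_i\pi_ix_i^2\le1\Big\}.$$
This is the unit ball of the support norm of Argyriou, Foygel and Srebro (2012). It is compact, convex, symmetric and contained in the Euclidean unit ball. The constraint $\sum_iw_i^2/\pi_i\le1$ represents it by second-order cones. Its support function is $\|\cdot\|_{(m)}$, so the hypothesis on $Q$ says that $\Lambda^\top\mathcal C$ contains the unit ball of $\mathbb R^K$.

*The procedure.* We construct the weights one at a time, in batches. A batch that starts with $p_0$ weights still missing has size $\lceil p_0/4\rceil$.

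Suppose that the current batch already has $r$ members. Let $E\subset\mathbb R^K$ be the orthogonal complement of all earlier vectors $a_j=\Lambda^\top w_j$. Its dimension is $p=p_0-r\ge3r+1$. Let $\mathcal C'$ consist of the $w\in\mathcal C$ that satisfy $\Lambda^\top w\in E$ and are orthogonal to the $r$ members of the batch. Draw $\omega$ uniformly from the unit sphere of $E$, and maximize $\omega^\top\Lambda^\top w$ over $\mathcal C'$. Repeat until the optimal value is at least $1/4$.

Write the accepted solution as $\pi\odot x$ and hold $x$ fixed. Consider the polytope of all $\pi'\in\Delta_m$ that preserve $\Lambda^\top(\pi\odot x)$, the $r$ orthogonality relations and $\sum_i\pi_ix_i^2$. Choose a vertex $\pi'$ by linear programming, and take $\pi'\odot x$ as the next weight. There are $K+r+2$ equality constraints, so $\pi'$ has at most that many fractional entries. If it has any, at most $m-1$ entries equal one. Its support therefore has size at most $m+K+r+1\le m+2K$.

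*Each draw succeeds with probability at least $1/3$.* This is clear for $r=0$. For $r\ge1$, let $\mathcal T$ be the set of unit vectors in $\Lambda^\top\mathcal C'$. We claim that $\mathcal T$ meets every subspace $E'\subset E$ of dimension $r+1$.

Take a fine centrally symmetric triangulation of the unit sphere of $E'$. At each vertex $a$, choose $w(a)\in\mathcal C$ with $\Lambda^\top w(a)=a$ and $w(-a)=-w(a)$. Extend this map by barycentric interpolation. By the Borsuk–Ulam theorem, the $r$ orthogonality relations hold at some point. Refining the triangulation and passing to a limit proves the claim.

Apply (9) in $E$ with $k=p-r-1\ge p/2$. The kernel of $G$ meets $\mathcal T$, so the left side vanishes. Hence
$$\mathbb E\max_{a\in\mathcal T}g^\top a\ge\sqrt{k/2}\ge\sqrt p/2 .$$
Since $\mathbb E\|g\|\le\sqrt p$, the variable $\max_{a\in\mathcal T}\omega^\top a$ has mean at least $1/2$. It takes values in $[0,1]$, so it is at least $1/4$ with probability at least $1/3$.

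*The bound.* The $K$ vectors $a_j$ are orthogonal and have norm at least $1/4$. There are at most $\ell=1+\log_{4/3}K$ batches. Within a batch the weights are orthogonal and have norm at most one, so $WW^\top\preceq\ell\,\Pi_W$. Therefore
$$\Lambda^\top\Pi_W\Lambda\ \succeq\ \frac1\ell\sum_ja_ja_j^\top\ \succeq\ \frac{I}{16\ell}. \qquad ∎$$
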